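# A Short Proof of Deville's Uniqueness Theorem for Bilinear Mixture Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilinear Mixture Matrix Factorization (BMMF) decomposes observed signals over $M$ unknown sources and the products of pairs of different sources. Deville proved that an exact decomposition determines the sources up to scale and permutation, provided that the data matrix has rank $M(M+1)/2$ and that certain source products of order at most four are linearly independent. His proof uses twelve lemmas and a case analysis. We give a self-contained proof of a few lines, under the same assumptions. Each estimated source is a polynomial in the actual sources, and no two of these $M$ polynomials can share a variable, so each contains exactly one.

The argument has two by-products for noiseless data. If the extended mixing matrix has full column rank, $3M(M+1)/2-1$ samples ensure uniqueness for almost all sources, whereas the independence assumption needs about $M^4/24$ for large $M$. For full linear-quadratic mixtures, under the analogous rank and independence assumptions, the solutions are exactly the invertible linear transforms of the sources.

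**Keywords:** nonlinear blind source separation, bilinear mixtures, matrix factorization, identifiability, multilinear polynomials

## 1. Introduction

Blind source separation (BSS) is the problem of recovering source signals when only mixtures of them are observed. For any mixing model, one has to determine which indeterminacies remain once the observations are fitted exactly. This paper deals with that question for bilinear mixtures, which arise especially in remote sensing (see [6] for an overview).

The two-source case was treated in [4]. For any number of sources, Deville [5, Theorem 1] showed that only scale factors and a permutation remain, under a rank condition on the observations and an independence condition on source products. That is the only proof of the general case known to us. It expands the product of two estimated sources, determines their linear coefficients through eleven lemmas, and removes their quadratic coefficients through a twelfth lemma and a case analysis of index triples.

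Our main contribution is a proof of the same theorem that needs no expansion and no cases. It keeps the opening row-space step of [5] and combines it with a classical fact: the factors of a multilinear polynomial involve disjoint sets of variables (see e.g. Shpilka and Volkovich [9]). A related comparison of total degrees was used by Ahuja et al. [1] to identify latent variables up to an affine map. Appendix A details how our proof relates to these works.

Sections 2 and 3 define the problem, and Section 4 contains the proof. Sections 5 and 6 present the two by-products, on which the proof does not depend. Section 7 concludes.

## 2. Bilinear mixing model

Let $M\ge2$. The sources are row vectors $s_1,\dots,s_M\in\mathbb R^N$, where $N$ is the number of samples, and they form the rows of a matrix $S$. With $\odot$ the element-wise product, the $P$ noiseless observations are

$$x_i=\sum_{j=1}^M a_{ij}\,s_j+\sum_{1\le j<k\le M} b_{ijk}\,s_j\odot s_k,\qquad i=1,\dots,P. \tag{1}$$

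Let $\widetilde S$ be the matrix whose rows are the $s_j$, followed by the $s_j\odot s_k$ with $j<k$ in a fixed order. It has $\widetilde M=M(M+1)/2$ rows. Collecting the observations in $X$ and the real coefficients in the $P\times\widetilde M$ extended mixing matrix $\widetilde A$, we obtain

$$X=\widetilde A\widetilde S. \tag{2}$$

No sign constraint is imposed.

## 3. Separating structure and separation principle

The estimated sources $\check s_1,\dots,\check s_M\in\mathbb R^N$ are the rows of a matrix $\check S_L$. The matrix $\check S$ is built from them as $\widetilde S$ is built from the actual sources. Its rows are thus the $\check s_\ell$ and the $\check s_\ell\odot\check s_m$ with $\ell<m$. BMMF seeks $\check S_L$ and a real $P\times\widetilde M$ matrix $\check A$ such that

$$X=\check A\check S. \tag{3}$$

## 4. Uniqueness of decomposition

### 4.1. Notations

For a real polynomial $f$ in the variables $z_1,\dots,z_M$, let $f(S)$ be the row vector obtained by evaluating $f$ at each column of $S$. The map $f\mapsto f(S)$ is linear, and $(fg)(S)=f(S)\odot g(S)$. We set

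$$\mathcal B=\{z_j:1\le j\le M\}\cup\{z_jz_k:1\le j<k\le M\},\qquad V=\operatorname{span}\mathcal B .$$

The row space of $\widetilde S$ is then $\{f(S):f\in V\}$.

We write $\deg_j f$ for the degree of $f$ in $z_j$. A non-zero element of $V$ has no constant term and satisfies $\deg_j f\le1$ for every $j$. For any non-zero polynomials $f$ and $g$,

$$\deg_j(fg)=\deg_j f+\deg_j g, \tag{4}$$

because their leading coefficients in $z_j$ are non-zero polynomials in the other variables, and so have a non-zero product.

### 4.2. Assumptions

**Assumption 1.** *$\operatorname{rank}X=\widetilde M$.*

**Assumption 2.** *The vectors $\mu(S)$ are linearly independent, where $\mu$ runs over the distinct monomials that belong to $\mathcal B$ or are products of two (possibly equal) elements of $\mathcal B$.*

These are exactly Assumptions 2 and 3 of [5]. The remaining assumption of [5], that $\widetilde S$ has full row rank, follows from either of them.

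### 4.3. Determination of the sources

**Lemma 1.** *Under Assumption 1, if $X=\check A\check S$, then the rows of $\check S$ are linearly independent, and each of them equals $f(S)$ for some non-zero $f\in V$.*

**Proof** The row space of $X$ has dimension $\widetilde M$. It lies in the row spaces of both $\widetilde S$ and $\check S$, which have $\widetilde M$ rows each. The three spaces therefore coincide, and the rows of $\check S$ form a basis of $\{f(S):f\in V\}$. ∎

**Theorem 1** (Deville [5]). *Under Assumptions 1 and 2, if $X=\check A\check S$, then*

$$\check S_L=\Lambda\Pi S \tag{5}$$

*for an invertible diagonal matrix $\Lambda$ and a permutation matrix $\Pi$.*

**Proof** By Lemma 1, we may write $\check s_\ell=f_\ell(S)$ and, for $\ell<m$, $\check s_\ell\odot\check s_m=h_{\ell m}(S)$, with non-zero $f_\ell,h_{\ell m}\in V$. The polynomial $f_\ell f_m-h_{\ell m}$ is a combination of the monomials of Assumption 2, and it vanishes at $S$. Hence

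$$f_\ell f_m=h_{\ell m}. \tag{6}$$

By (4), $\deg_j f_\ell+\deg_j f_m\le1$ for every $j$. So no variable occurs in two of the polynomials $f_1,\dots,f_M$.

Each of these $M$ polynomials contains a variable, since it is non-zero and has no constant term. There are only $M$ variables, so each $f_\ell$ contains exactly one, say $z_{\pi(\ell)}$, and $\pi$ is a permutation. An element of $V$ that contains a single variable is a multiple of that variable. Thus $\check s_\ell=\lambda_\ell s_{\pi(\ell)}$ with $\lambda_\ell\ne0$, which is (5). ∎

### 4.4. Determination of the mixing matrix

For completeness, we also derive the converse and the uniqueness of $\check A$, which are Theorems 2 and 3 of [5].

**Theorem 2.** *Under Assumption 1, if $\check S_L$ has the form (5), then exactly one matrix $\check A$ satisfies $X=\check A\check S$. It equals $\widetilde A$ up to a permutation and non-zero scaling of the columns.*

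**Proof** We have $\check s_\ell=\lambda_\ell s_{\pi(\ell)}$ and $\check s_\ell\odot\check s_m=\lambda_\ell\lambda_m\,s_{\pi(\ell)}\odot s_{\pi(m)}$. So $\check S=T\widetilde S$, where $T$ is a permutation matrix multiplied by an invertible diagonal matrix. Since $\widetilde S$ has full row rank, (3) is equivalent to $\check A=\widetilde AT^{-1}$. ∎

## 5. Required number of samples

Assumption 2 involves about $M^4/24$ vectors for large $M$, and $N$ must be at least their number. Kervazo, Gillis and Dobigeon [8] pointed out that such quartic growth is a limitation in hyperspectral imaging. Our proof, however, uses Assumption 2 only to obtain (6). The following weaker property is enough for that step:

**(P)** *For all non-zero $f,g\in V$ and all $h\in V$, if $f(S)\odot g(S)=h(S)$, then $fg=h$.*

This property involves only $3\widetilde M$ coefficients. We can therefore apply a dimension count of the kind used by Balan, Casazza and Edidin [2] and by Dym and Gortler [7]. It relies on these standard facts about semialgebraic sets [3], [10]:

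- (a) A projection of such a set is semialgebraic and has no larger dimension.
- (b) If $Z\subset\Theta\times\mathbb R^n$ and $\Theta$ are semialgebraic, and all fibers of $Z$ over $\Theta$ have dimension at most $d$, then $\dim Z\le\dim\Theta+d$.
- (c) The zero set of a non-zero polynomial on $\mathbb R^M$ has dimension at most $M-1$, and dimensions add under Cartesian products.
- (d) A semialgebraic subset of $\mathbb R^n$ of dimension less than $n$ has Lebesgue measure zero.

**Theorem 3.** *Let $N\ge3\widetilde M-1$. For every $S$ outside a subset of $\mathbb R^{M\times N}$ of measure zero, and every $\widetilde A$ of full column rank, $\widetilde A\widetilde S=\check A\check S$ implies (5).*

**Proof** Give $V$ the Euclidean norm of the coefficients, and consider the semialgebraic sets

$$\Theta=\{(f,g,h)\in V^3:\ \|f\|=\|g\|=1,\ fg\ne h\},$$

$$Z=\{(f,g,h,S)\in\Theta\times\mathbb R^{M\times N}:\ (fg-h)(S)=0\}.$$

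The set $\Theta$ lies in the product of two unit spheres and $V$, so $\dim\Theta\le3\widetilde M-2$. Each fiber of $Z$ over $\Theta$ is the $N$-th Cartesian power of the zero set of the non-zero polynomial $fg-h$. By (b) and (c),

$$\dim Z\le3\widetilde M-2+N(M-1)<NM .$$

By (a) and (d), the projection of $Z$ to $\mathbb R^{M\times N}$ has measure zero. It contains every $S$ that violates (P), as one sees by dividing $f$, $g$ and $h$ by $\|f\|$, $\|g\|$ and $\|f\|\|g\|$ respectively.

Now let $S$ satisfy (P). If $f(S)=0$ for some non-zero $f\in V$, then (P) with $g=f$ and $h=0$ gives $f^2=0$, which is impossible. So $\widetilde S$ has full row rank, and $X=\widetilde A\widetilde S$ meets Assumption 1. The proof of Theorem 1 then applies, with (P) supplying (6). ∎

For $M=4$ and $M=10$, Assumption 2 needs 49 and 890 samples respectively, whereas Theorem 3 needs 29 and 164. Assumption 1 alone already needs $\widetilde M$ samples. Unlike Assumption 2, Theorem 3 does not provide a test for a given matrix $S$.

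## 6. Extension to full linear-quadratic mixtures

We now allow $j=k$ in (1). The squares are added to $\mathcal B$, $\widetilde S$ and $\check S$, and $\widetilde M$ becomes $M(M+3)/2$. Assumption 2 then concerns all monomials of degrees one to four, and Lemma 1 holds with the same proof.

For $M=2$, it was observed in [5, Section 7] that invertible linear mixtures of the sources are spurious solutions. The total-degree argument of [1] shows that there are no others.

**Theorem 4.** *For the linear-quadratic model, under the corresponding Assumptions 1 and 2, a matrix $\check A$ with $X=\check A\check S$ exists if and only if $\check S_L=ES$ for an invertible $M\times M$ matrix $E$.*

**Proof** Let $X=\check A\check S$. As in (6), we get $\check s_\ell=f_\ell(S)$ with $f_\ell\in V$ and $f_\ell^2\in V$. Thus $f_\ell^2$ has total degree at most two, and $f_\ell$ is a linear form. Hence $\check S_L=ES$, and $E$ is invertible because the $\check s_\ell$ are linearly independent.

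Conversely, if $S=E^{-1}\check S_L$, then every $s_j$ and every $s_j\odot s_k$ is a linear combination of rows of $\check S$. So is every row of $X$. ∎

## 7. Conclusion and future work

Under the assumptions of [5], the essential uniqueness of exact BMMF follows from a comparison of row spaces, the additivity of degrees and the pigeonhole principle. Two questions are not addressed here: the smallest number of samples that ensures uniqueness for almost all sources, and the stability of the decomposition under noise.

## Appendix A. Relation to analyses available from the literature

Lemma 1 corresponds to Lemmas 1 to 3 of [5]. The two proofs then diverge. Write $f_\ell=a+z_jb$ and $f_m=c+z_jd$, where $a,b,c,d$ do not contain $z_j$. The coefficient of $z_j^2$ in $f_\ell f_m$ is the polynomial $bd$.

Lemma 6 of [5] states that the constant term of $bd$ vanishes. This only constrains the linear parts of the estimated sources. Separate arguments are then needed to show that those parts do not vanish (Lemmas 5 and 9), to count them (Lemma 10), and to eliminate the quadratic parts (Lemma 12 and Appendix D).

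We use instead that all of $bd$ vanishes, so that $b=0$ or $d=0$. This is the disjointness property recalled in [9]. The counting idea of Lemma 10 of [5] then applies to the whole polynomials $f_\ell$, and it settles their linear and quadratic parts at once.

The result of [1] concerns polynomial decoders with a coefficient matrix of full column rank, and latent variables whose support has non-empty interior. Theorem 4 is a finite-sample version of its degree-two case, without constant terms.

## References

[1] K. Ahuja, D. Mahajan, Y. Wang, Y. Bengio, "Interventional causal representation learning", Proceedings of ICML 2023. arXiv:2209.11924.

[2] R. Balan, P. Casazza, D. Edidin, "On signal reconstruction without phase", Applied and Computational Harmonic Analysis, vol. 20, pp. 345-356, 2006.

[3] J. Bochnak, M. Coste, M.-F. Roy, "Real algebraic geometry", Springer, 1998, Chapters 2 and 9.

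[4] Y. Deville, "Matrix factorization for bilinear blind source separation: methods, separability and conditioning", Proceedings of EUSIPCO 2015, pp. 1945-1949.

[5] Y. Deville, "From separability/identifiability properties of bilinear and linear-quadratic mixture matrix factorization to factorization algorithms", Digital Signal Processing, vol. 87, 2019.

[6] Y. Deville, L. T. Duarte, S. Hosseini, "Nonlinear blind source separation and blind mixture identification: methods for bilinear, linear-quadratic and polynomial mixtures", Springer, 2021.

[7] N. Dym, S. J. Gortler, "Low dimensional invariant embeddings for universal geometric learning", arXiv:2205.02956.

[8] C. Kervazo, N. Gillis, N. Dobigeon, "Provably robust blind source separation of linear-quadratic near-separable mixtures", SIAM Journal on Imaging Sciences, vol. 14, 2021. arXiv:2011.11966.

[9] A. Shpilka, I. Volkovich, "On the relation between polynomial identity testing and finding variable disjoint factors", Electronic Colloquium on Computational Complexity, Report TR10-036, 2010.

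[10] L. van den Dries, "Tame topology and o-minimal structures", Cambridge University Press, 1998, Chapter 4.
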